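# How large can the minimum delay of a data network be?

Claude

*Autonomous unpublished manuscript*

**Abstract** A dual algorithm for minimum-delay routing can give up on an instance once the dual value becomes too large. We study how large this value must be. Consider feasible instances on directed networks with $n$ arcs, $K$ commodities, and integer capacities and demands at most $3n$. When $K\to\infty$ with $K\le n^{1/3}$, we prove that the largest optimal Kleinrock delay is $K^{(1/2+o(1))n}$. For all sufficiently large $n$ and $K$, its logarithm is $\Theta(n\log\min\{K,n\})$. The same estimates hold for the largest coefficient of a facet-defining metric inequality. On our examples, the Newton-cutting-plane algorithm of Lemaréchal, Ouorou and Petrou, started from the zero-flow prices with a fixed ascent parameter and a stopping tolerance at most $1/4$, makes $\Omega(n\log\min\{K,n\})$ ascent steps before it can stop.

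**Keywords** Routing · Multicommodity flows · Kleinrock delay function · Metric inequalities · Lower bounds

## 1 Introduction

### 1.1 The model

A *network* is a directed graph with $n$ arcs and $K$ pairs $(s_k,t_k)$ of distinct nodes, each pair being joined by a path. Given capacities $c_j>0$ and demands $d_k>0$, a *routing* sends $d_k$ units of flow from $s_k$ to $t_k$ for every $k$. Its total arc flow is denoted by $y\in\mathbb R^n$. The minimum delay is

$$\bar f:=\min\Big\{\sum_{j=1}^n\frac{y_j}{c_j-y_j}\ :\ y\text{ comes from a routing},\ y<c\Big\}.\tag{1.1}$$

The instance is *feasible* if some routing satisfies $y<c$.

Lemaréchal, Ouorou and Petrou [12] solve (1.1) by maximizing the dual function

$$\theta(u)=-\sum_{j=1}^n\big(\sqrt{c_ju_j}-1\big)^2+\Pi(u),\qquad \Pi(u):=\sum_{k=1}^Kd_k\operatorname{dist}_k(u),\tag{1.2}$$

over $U:=\{u:u_j\ge1/c_j\text{ for all }j\}$. Here $\operatorname{dist}_k(u)$ is the distance from $s_k$ to $t_k$ under the arc lengths $u$. Their algorithm, `Ncp`, converges on feasible instances. For the others they recommend an "emergency stop" when the dual value is "unduly large" [12, Sect. 7.1].

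No value is given for this threshold. A safe one must dominate $\bar f$ on every feasible instance of the size considered. We therefore study

$$\mathcal F(n,K):=\max\bar f,$$

where the maximum is over feasible instances with at most $n$ arcs, at most $K$ commodities, and all capacities and demands in $\{1,\dots,3n\}$. The same quantity limits the possible bounds on the dual solution and on the number of iterations of `Ncp`.

### 1.2 Large numbers in networks: outline

A routing with $y\le c$ exists exactly when the *metric inequalities* $c^\top u\ge\Pi(u)$ hold for all $u\ge0$ [10, 16]. We will see that $\mathcal F$ is governed by the size of the integer vectors $u$ needed in this criterion. Earlier work falls into three groups.

(i) Debgupta, Skutella and Warode [6, Appendix F] bound these vectors in terms of the topology. They also show that no constant bound suffices, even for acyclic networks with two commodities. Exponentially large numbers can be encoded in two-commodity problems through the reductions from linear programming of Itai [11] and of Ding, Kyng and Zhang [7].

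(ii) Exponentially large lengths may be needed to reproduce a given system of shortest paths [2, 17]. Lin [13] obtains $2^{\Omega(m^2)}$ on acyclic graphs with $m$ nodes, a bound which is exponential in the number of arcs of a dense graph.

(iii) For arbitrary 0–1 matrices of order $n$, Alon and Vũ [1] show that the inverse can have entries $n^{(1/2+o(1))n}$, matching Hadamard's bound. Incidence matrices of shortest paths are more constrained, as the discrepancy bounds of Bodwin et al. [3] demonstrate.

For metric inequalities, this leaves a gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We know of no earlier example whose coefficients grow faster than exponentially in the number of arcs.

### 1.3 The proposed example

**Theorem 1.1** *There are absolute constants $C$ and $K_0$ with the following properties.*

(i) *Every feasible instance with $n$ arcs, $K$ commodities and integer data satisfies*
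$$\bar f\le n^2\|c\|_\infty\big(C\min\{K,\sqrt n\}\big)^{n/2}.$$
*Here $K$ may be replaced by the number of distinct sources.*

(ii) *If $\bar K:=\min\{K,n^{1/3}\}\ge K_0$, then*
$$\mathcal F(n,K)\ge\Lambda(n,K):=\bar K^{\,\left(1/2-C(\log\bar K)^{-1/3}\right)n}.\tag{1.3}$$
*The example can be taken acyclic.*

Thus $\mathcal F(n,K)=K^{(1/2+o(1))n}$ when $K\to\infty$ and $K\le n^{1/3}$. Part (i) also shows that no construction with boundedly many commodities can give (ii).

The difficulty in (ii) is that almost *every* arc must contribute a factor of about $\sqrt K$. An encoding which spends an arc on each nonzero entry of a matrix is far too expensive. Even one extra arc per row would lose the exponent $1/2$.

We proceed in three stages. First we build a graph with nearly as many selected shortest paths as arcs, whose incidence matrix has two maximal minors of very different sizes: one is $\pm1$, the other is huge. Next we chain many copies of this graph and turn the huge determinant into a single huge integer. Finally we impose the resulting equations by means of ties between shortest paths. The arcs needed for individual rows are shared by all the copies, so their cost is negligible.

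Section 2 relates delays to metric inequalities, and Sect. 3 proves the upper bound. The graph is constructed in Sect. 4 and its paths are selected in Sect. 5. Section 6 contains the arithmetic step, and Sect. 7 assembles the network. We return to `Ncp` in Sect. 8 and close with an open case in Sect. 9.

## 2 From metric inequalities to delays

Fix a network. Paths are simple, $\chi_P$ is the incidence vector of the path $P$, and $u(P):=u^\top\chi_P$. Let $\mathcal C\subset\mathbb R^n\times\mathbb R^K$ be the cone generated by the vectors $(e_j,0)$ and $(\chi_P,e_k)$, where $P$ runs from $s_k$ to $t_k$. By flow decomposition, $(c,d)\in\mathcal C$ means that the demands $d\ge 0$ have a routing with $y\le c$.

This cone is pointed and has full dimension. For the pairing $u^\top c-\pi^\top d$, its dual is the pointed cone

$$\mathcal D:=\{(u,\pi):\ u\ge0,\ \ \pi_k\le u(P)\text{ for every }k\text{ and every }s_k\text{–}t_k\text{ path }P\}.$$

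On an extreme ray of $\mathcal D$ with $u\ne0$ we have $\pi=\operatorname{dist}(u)$, since otherwise some $\pi_k$ could be moved in both directions. Scale such a $u$ so that its entries are integers with greatest common divisor 1, and call it an *extreme price*. For $d\ge0$,

$$(c,d)\in\mathcal C\iff c^\top u\ge\Pi(u)\text{ for every extreme price }u.\tag{2.1}$$

Each of these inequalities defines a facet of $\mathcal C$. The *height* $H$ of the network is the largest entry of an extreme price.

**Proposition 2.1** *A feasible instance with integer data satisfies $\bar f\le n^2H\|c\|_\infty$.*

*Proof* Let $y<c$ come from a routing. For every extreme price $u$, the integer $c^\top u-\Pi(u)$ is at least $(c-y)^\top u>0$, hence at least 1. The inequalities (2.1) therefore survive when every capacity is reduced by $1/(nH)$. A routing for the reduced capacities has delay at most $nHc_j$ on arc $j$. □

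Conversely, a large height always shows up with small data.

**Proposition 2.2** *Suppose $H\ge2$, and let $u$ be an extreme price with $u_j=H$. Each of the following occurs for some choice of capacities and demands in $\{1,\dots,n+2K\}$.*

(i) *The instance is feasible and $\bar f\ge H-1$.*

(ii) *The instance is infeasible, and the positive multiples of $u$ are the only nonzero vectors $u'\ge0$ with $c^\top u'\le\Pi(u')$.*

(iii) *The minimum of $y_j$ over routings with $y\le c$ equals $c_j-1/H$.*

*Proof* Set $\ell(c,d):=u^\top c-\operatorname{dist}(u)^\top d$. The facet $\ell=0$ contains $n+K-1$ linearly independent generators $g_i$ of $\mathcal C$, which are 0–1 vectors. Since the entries of $u$ are coprime, there is an integer point $z$ with $\ell(z)=1$. Note that, if $\ell(c,d)=1$, every routing with $y\le c$ satisfies

$$H(c_j-y_j)\le u^\top(c-y)\le u^\top c-\Pi(u)=1.\tag{2.2}$$

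(i) Let $g$ be the sum of all generators $(e_l,0)$ and of one path generator per commodity. These $n+K$ vectors are independent, so $g$ is interior to $\mathcal C$. Its entries lie in $[1,K+1]$, and $\ell(g)$ is a positive integer. Write $z=g/\ell(g)+\sum_i\alpha_ig_i$. Subtracting integer multiples of the $g_i$, we may assume $0<\alpha_i\le1$.

Then $(c,d):=z$ is an integer point with entries in $[1,n+2K]$. It is interior to $\mathcal C$, so the instance is feasible. By (2.2), the delay on arc $j$ is $c_j/(c_j-y_j)-1\ge H-1$.

(ii) Take $(c,d):=\sum_ig_i$. All its entries are positive: otherwise $\ell=0$ would be a coordinate hyperplane, contrary to $H\ge2$. The equality $c^\top u=\Pi(u)$ excludes $y<c$. If $u'\ge0$ and $c^\top u'\le\Pi(u')$, then $(u',\operatorname{dist}(u'))\in\mathcal D$ has pairing zero with every $g_i$. Hence $u'$ is proportional to $u$.

(iii) Write $z=(e_j/H,0)+\sum_i\alpha_ig_i$, reduce again to $0<\alpha_i\le1$, and take $(c,d):=z$. The entries are positive integers at most $n+K$. Since $(c-e_j/H,d)\in\mathcal C$, the bound (2.2) is attained. □

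It remains to estimate the height.

## 3 The upper bound

The hereditary discrepancy of a matrix $Z$ is
$$\operatorname{herdisc}Z:=\max_J\ \min_{x\in\{-1,1\}^J}\|Z_Jx\|_\infty,$$
where $J$ ranges over sets of columns. We use two published results.

- Every square submatrix of $Z$ of order $l$ has determinant at most $(2\operatorname{herdisc}Z)^l$ in absolute value [14].
- In a weighted directed graph with $n$ arcs and unique shortest paths, the incidence matrix of shortest paths versus arcs has hereditary discrepancy $O(n^{1/4})$ [3, Theorem 1.6].

**Proposition 3.1** *A network with $n$ arcs and at most $K$ distinct sources has $H\le(eK)^{n/2}$. It also has $H\le(C\sqrt n)^{n/2}$ for an absolute constant $C$.*

*Proof* Assume $n\ge2$ and let $u$ be an extreme price. Perturb its entries to $u_j+\varepsilon2^j$, with $\varepsilon>0$ small. The resulting shortest paths $P(s,v)$ are unique, and they are also shortest for $u$. Those leaving a given source $s$ form a tree.

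For each source $s$ and each arc $j=(v,v')$ reachable from $s$, consider
$$\chi_{P(s,v)}+e_j-\chi_{P(s,v')}.$$
This vector is zero or a signed fundamental cycle of the tree. Collect those which are orthogonal to $u$, together with the vectors $e_j$ for which $u_j=0$.

Let $w$ be orthogonal to this collection. By telescoping, all $u$-shortest paths of a commodity have the same $w$-length. Thus $w$ and these lengths satisfy with equality every constraint of $\mathcal D$ active at $(u,\operatorname{dist}(u))$. By extremality, $w$ is proportional to $u$.

We can therefore choose $n-1$ independent vectors of the collection as the rows of a matrix $Z$. The signed maximal minors of $Z$ form a nonzero integer multiple of $u$.

Let $Z_s$ consist of the $n_s$ rows coming from source $s$. A fundamental cycle matrix is totally unimodular, so the Cauchy–Binet formula gives
$$\det(Z_sZ_s^\top)\le\binom n{n_s}\le K^{n_s}(1+1/K)^n\le K^{n_s}e^{n/K}.$$
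The unit rows have Gram determinant 1. By Fischer's inequality, $\|u\|_2^2\le\det(ZZ^\top)\le(eK)^n$.

Finally, each row of $Z$ is a signed sum of one unit vector and at most two unique shortest paths. Hence $\operatorname{herdisc}Z=O(n^{1/4})$, and the determinant bound recalled above gives the second estimate. □

Propositions 2.1 and 3.1 prove Theorem 1.1(i).

## 4 A graph with nearly orthogonal arcs

Let $\nu$ be a sufficiently large integer, and set

$$L:=2^\nu,\quad D:=\nu L,\quad W:=\nu^3L,\quad R:=DW^2,\quad\eta:=\nu^{-1/3}.$$

All constants in $O(\cdot)$ are absolute. Our graph combines the alternating coordinates of Hesse [9] with shifted steps and squared lengths, as in Bodwin and Hoppenworth [4].

The graph $\Gamma$ has nodes $(t,x)$ with $0\le t\le\nu L$ and $x\in\{0,\dots,W+\nu^2L-1\}^2$. Put $\iota(t):=1$ for even $t$ and $\iota(t):=2$ for odd $t$. The arcs of *layer* $t$ are

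$$(t,x)\longrightarrow(t+1,\,x+ve_{\iota(t)}),\qquad v\in\{0,\dots,\nu\},$$

whenever both nodes exist. We divide the layers into $\nu$ *segments* of $L$ consecutive layers. All segments have the same number $N_0\le(1+1/\nu)^3R$ of arcs, and $\Gamma$ has $N:=\nu N_0$ arcs.

Let $\phi_t\in[0,1)$ be obtained by reversing the last $\nu$ binary digits of $\lfloor t/2\rfloor$ and dividing by $L$. An arc of layer $t$ with step $v$ receives the *base length*

$$1+\varepsilon_0\,\omega_t(v),\qquad \omega_t(v):=\tfrac12\big(v+\tfrac12-\phi_t\big)^2,\qquad\varepsilon_0:=\frac1{5(\nu+1)^2}.$$

Base lengths lie in $[1,1.1]$.

Let $\varpi$ be a permutation of $\{0,\dots,\nu D-1\}$, to be chosen below. Each element $a$ of this set is a *direction*, with slope and steps

$$\lambda_a:=\Big(\frac{a+1/2}D,\ \frac{\varpi(a)+1/2}D\Big),\qquad v_t(a):=\lfloor\lambda_{a,\iota(t)}+\phi_t\rfloor\in\{0,\dots,\nu\}.$$

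Because $D\phi_t$ is an integer, $\lambda_{a,\iota(t)}+\phi_t$ is not an integer. So $v_t(a)$ is the unique integer minimizing $\omega_t(v)-\lambda_{a,\iota(t)}v$. Define the potential

$$\psi_a(t,x):=t+\varepsilon_0\Big(\lambda_a^\top x+\sum_{t'<t}\min_{v\in\mathbb Z}\big[\omega_{t'}(v)-\lambda_{a,\iota(t')}v\big]\Big).$$

Then every arc of layer $t$ satisfies

$$\text{base length}\ \ge\ \psi_a(\text{head})-\psi_a(\text{tail}),\quad\text{with equality exactly when its step is }v_t(a).\tag{4.1}$$

A *line* starts at a node $(0,x)$ with $x\in\{0,\dots,W-1\}^2$ and follows the steps of one direction through all the layers. It stays in $\Gamma$, since each coordinate increases by at most $\nu^2L/2$. We record three facts.

- There are $\nu R$ lines, and lines with the same direction are node-disjoint.
- Each arc lies on at most $D$ lines, since at most $D$ directions take a given step in a given layer. Counting incidences gives $N_0\ge R$.
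- By (4.1), each subpath of a line is the unique shortest path between its ends. The arcs common to two lines are therefore consecutive.

The next result is a trace argument in the spirit of [3, 5]. We need it to control almost all the eigenvalues.

**Lemma 4.1** *The permutation $\varpi$ can be chosen so that the following holds for every segment. If $A$ is the incidence matrix of lines versus arcs of the segment, then at least $(1-O(\eta))N_0$ eigenvalues of $A^\top A$ are at least $(1-\eta)D$.*

*Proof* Suppose two directions take the same steps in $p$ consecutive layers, where $2\le p\le L$. Each coordinate is used in $p'\ge p/3$ of these layers, with consecutive values of $\lfloor t/2\rfloor$. Choose $l$ with $2^l\le p'<2^{l+1}$. The corresponding $\phi_t$ meet every dyadic subinterval of $[0,1)$ of length $2^{-l}$. Hence the union of the sets $\mathbb Z-\phi_t$ meets every open interval of length $12/p>2^{1-l}$. Equality of the steps thus forces

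$$\|\lambda_a-\lambda_{a'}\|_\infty<12/p.\tag{4.2}$$

Let $n_p$ count the ordered pairs $a\ne a'$ satisfying (4.2). For a uniformly random permutation,
$$\mathbb E\,n_p\le\nu D\cdot\frac{24D}p\cdot\frac{24D/p}{\nu D-1}=O(D^2/p^2).$$
Fix $\varpi$ with $\sum_{p=2}^Ln_p=O(D^2)$.

Now fix a segment, and let $o(\ell,\ell')$ be the number of its arcs common to the lines $\ell$ and $\ell'$. Then $\|A^\top A\|_F^2=\sum_{\ell,\ell'}o(\ell,\ell')^2$. Write $o^2=o+2\binom o2$, and observe that $\binom o2$ counts the intervals of at least two layers on which the lines coincide. There are three contributions.

- We have $\operatorname{tr}A^\top A=\nu RL=DR$, and each arc lies on at most $D$ lines. So $\sum_{\ell,\ell'}o(\ell,\ell')\le D^2R$.
- Intervals with $\ell=\ell'$ contribute at most $\nu RL^2=D^2R/\nu$.
- If $\ell\ne\ell'$ coincide on an interval, their directions differ. The interval, the two directions and the starting node of $\ell$ determine both lines. These intervals contribute at most $2LW^2\sum_pn_p=O(D^2R/\nu)$.

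Consequently
$$\|A^\top A-D\,\mathrm{Id}\|_F^2=\|A^\top A\|_F^2-2D^2R+D^2N_0=O(D^2R/\nu).$$
At most $O(R/(\nu\eta^2))=O(\eta N_0)$ eigenvalues can lie below $(1-\eta)D$. □

## 5 A large minor and a unimodular minor

A large determinant does not by itself give a large primitive integer vector, because it may cancel against a common divisor. A second minor equal to $\pm1$ will prevent this.

**Proposition 5.1** *There is a family of $\rho\ge(1-O(\eta))N$ subpaths of lines, called routes, with the following properties.*

(i) *The routes split into at most $\nu^3L$ classes. The routes of a class have the same direction and lie on distinct lines.*

(ii) *Their $\rho\times N$ incidence matrix $\mathcal A$ has two sets $J,J'$ of $\rho$ columns such that*
$$|\det\mathcal A_{J'}|=1,\qquad\Delta:=|\det\mathcal A_J|\ge L^{(1/2-O(\eta))N}.$$

*Proof* Fix a segment other than the last one. Let $A$ be its matrix, and let $r\ge R/2$ be the number of large eigenvalues in Lemma 4.1. The singular value decomposition gives $AV=Y\Sigma$, where $V$ and $Y$ have $r$ orthonormal columns and $\Sigma^2\succeq(1-\eta)D\,\mathrm{Id}$. Each row of $A$ has squared norm $L$, so each row of $Y$ has squared norm at most $L/((1-\eta)D)$.

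Draw a set $\mathcal L$ of $r$ lines with probability $\det(Y[\mathcal L])^2$, where brackets select rows. This is a determinantal measure [15]: the probability that $\mathcal L$ contains a given set is the corresponding principal minor of $YY^\top$. In particular, each line is drawn with probability at most $L/((1-\eta)D)$, and the indicators of distinct lines have nonpositive covariance.

There are $\binom{\nu R}r\le(2e\nu)^r$ possible sets. With probability at least $1/2$, we therefore have $\det(Y[\mathcal L])^2\ge\frac12(2e\nu)^{-r}$. In that case

$$\det\big(A[\mathcal L]A[\mathcal L]^\top\big)\ge\det(Y[\mathcal L])^2\det\Sigma^2\ge(L/12)^r.\tag{5.1}$$

For an arc $j$ of the *next* segment, let $X_j$ count the lines of $\mathcal L$ through $j$. Its mean and variance are at most $L':=\lceil L/(1-\eta)\rceil$, so $\mathbb E(X_j-L')_+\le\sqrt{L'}$. With probability at least $2/3$,

$$\sum_j(X_j-L')_+\le3N_0\sqrt{L'}.\tag{5.2}$$

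Fix $\mathcal L$ satisfying both (5.1) and (5.2).

The bipartite incidence graph between $\mathcal L$ and the arcs of the next segment has $rL$ edges. By (5.2), deleting at most $3N_0\sqrt{L'}$ of them leaves maximum degree at most $L'$. König's edge-colouring theorem then provides a matching of size
$$r'\ge\frac{rL-3N_0\sqrt{L'}}{L'}\ge(1-O(\eta))N_0.$$
For each matched line, take as a route its subpath which starts at the beginning of the fixed segment and ends with the matched arc.

Deleting a row of squared norm $L$ divides a Gram determinant by at most $L$. The matched rows of $A$ thus have Gram determinant at least $L^{r'}12^{-r}$. By Cauchy–Binet, some $r'$ arcs of the fixed segment give a minor of these rows whose square is at least $L^{r'}24^{-N_0}$.

Do this in each of the first $\nu-1$ segments. The total number of routes is $\rho\ge(1-O(\eta))N$. Classifying them by initial segment and direction proves (i).

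Let $J$ be the union of the column sets just chosen. No route uses an arc before its initial segment, so $\mathcal A_J$ is block triangular. Hence $\Delta^2\ge L^\rho24^{-N}$, which gives the stated bound because $L=2^\nu$.

Let $J'$ be the set of last arcs of the routes. These arcs are distinct. Ordering the routes and their last arcs by the layers of those arcs makes $\mathcal A_{J'}$ triangular with unit diagonal. □

## 6 From a determinant to a single integer

The determinant of a matrix can be huge while all its entries are moderate. The next lemma concentrates it in one number, using only equations with two terms. Perturbing a matrix so that one invariant factor carries most of its determinant is an idea familiar from [8]. Here the perturbation has to be sparse.

**Lemma 6.1** *Let $B$ be an integer $q\times q$ matrix with nonzero leading principal minors and entries at most $\beta$ in absolute value. Let $S$ be an integer with*
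$$S>4q,\qquad2^S\ge2\big(q(S\beta+1)\big)^{2q}.$$
*There are $\sigma_1,\dots,\sigma_{q-1}\in\{1,\dots,S\}$ such that every nonzero integer solution of*
$$\sigma_l(B\zeta)_l=\zeta_{l+1},\qquad l=1,\dots,q-1,\tag{6.1}$$
*satisfies $|(B\zeta)_q|\ge|\det B|\,(4S^2)^{-q}$.*

*Proof* The case $q=1$ is clear. Let $b_l$ be the rows of $B$ and put $a_l:=\sigma_lb_l-e_{l+1}^\top$. Define the vector $F(\sigma)$ by
$$xF(\sigma)=\det(a_1,\dots,a_{q-1},x)\quad\text{for all row vectors }x.$$
Its entries are integer polynomials, affine in each $\sigma_l$.

We fix the $\sigma_l$ one at a time. Once $\sigma_1,\dots,\sigma_i$ are fixed, let $\gamma_i$ be the greatest common divisor of all coefficients of $F$, viewed as a vector of polynomials in the remaining variables. For $l>i$, let $E_{i,l}$ be the leading minor of order $l$ of the matrix with rows $a_1,\dots,a_i,b_{i+1},\dots,b_q$. We maintain

$$\gamma_i\le(4S^2)^i,\qquad|E_{i,l}|\ge|E_{0,l}|>0\quad\text{for }l>i.\tag{6.2}$$

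This holds for $i=0$, because $F(0)=\pm e_1$.

Assume (6.2) for $i-1$. As a function of $\sigma=\sigma_i$, the list of coefficients has the form $\gamma_{i-1}(F_0+\sigma F_1)$. Here $F_0$ and $F_1$ are integer lists whose entries, taken together, are coprime. These entries are bounded by $(q(S\beta+1))^q$, since the coefficients are minors of matrices with entries at most $S\beta+1$ in absolute value.

The lists $F_0,F_1$ are linearly independent. Indeed, setting all later variables to zero gives $F=f_0+\sigma f_1$ with
$$b_if_0=\pm E_{i-1,i},\qquad b_if_1=0,\qquad e_{i+1}^\top f_1=\pm E_{i-1,i}.$$
So the two-column matrix $(F_0,F_1)$ has a nonzero minor $m$ of order 2, and $|m|\le2^S$.

Let $g_\sigma$ be the greatest common divisor of the entries of $F_0+\sigma F_1$. It divides $m$. Moreover $\gcd(g_\sigma,g_{\sigma'})$ divides all entries of $(\sigma-\sigma')F_0$ and $(\sigma-\sigma')F_1$, so it divides $\sigma-\sigma'$.

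Given a prime $p$, choose $\sigma^*\in\{1,\dots,S\}$ maximizing the valuation $v_p(g_\sigma)$. Then
$$\sum_{\sigma=1}^Sv_p(g_\sigma)\le v_p(m)+\sum_{\sigma\ne\sigma^*}v_p(\sigma-\sigma^*)\le v_p(m\,S!).$$
It follows that $\prod_{\sigma=1}^Sg_\sigma\le(2S)^S$. Fewer than $S/2$ values of $\sigma$ can therefore have $g_\sigma>4S^2$.

For each $l>i$, the minor $E_{i,l}$ is affine in $\sigma$ with slope $E_{i-1,l}$. At most two integers $\sigma$ give $|E_{i,l}|<|E_{i-1,l}|$. This excludes at most $2q<S/2$ further values, so some choice of $\sigma_i$ preserves (6.2).

At the end, $|b_qF|=|E_{q-1,q}|\ge|\det B|$. Thus (6.1) has rank $q-1$, and its integer solutions are the integer multiples of $F/\gamma_{q-1}$. The result follows from (6.2). □

We now apply this lemma to a chain of $\mu$ copies of $\mathcal A$. Call an equation *short* if it sets a signed sum of at most three variables to zero, repetitions being allowed.

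**Proposition 6.2** *Let $\mu\ge\nu^2$ be an integer. To the equations*
$$\mathcal Az^i=0,\qquad z^i\in\mathbb R^N,\quad i=1,\dots,\mu,\tag{6.3}$$
*one can add $O(\eta\mu N)$ auxiliary variables and short equations so that:*

(i) *each variable occurs $O(1)$ times in the short equations;*

(ii) *the whole system has a solution with $z^1\ne0$;*

(iii) *every integer solution with $z^1\ne0$ has $\|z^\mu\|_\infty\ge L^{(1/2-O(\eta))\mu N}$.*

*Proof* Put $I:=J\setminus J'$ and $I':=J'\setminus J$. They have the same size $q\le N-\rho=O(\eta N)$, and $q\ge1$ because $\Delta>1$. Order both sets.

First impose $z^i_j=0$ for all $i$ and all $j\notin J\cup J'$. Then (6.3) says
$$z^i_{J'}=-\mathcal A_{J'}^{-1}\mathcal A_Iz^i_I.$$
Thus $z^i_I$ is free and determines $z^i$. In particular, $z^i_{I'}=Qz^i_I$ for an integer matrix $Q$. Triangular substitution bounds its entries by $2^N$. The columns of $\mathcal A_{J'}^{-1}\mathcal A_J$ indexed by $J\cap J'$ are unit vectors, and expanding along them gives $|\det Q|=\Delta$.

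Next impose $z^{i+1}_I=z^i_{I'}$ for $i<\mu$. With $\zeta:=z^1_I$, we obtain $z^\mu_{I'}=Q^\mu\zeta$.

Permute the rows of $Q^\mu$ to obtain a matrix $B$ with nonzero leading principal minors. Its entries are at most $\beta:=4^{\mu N}$ in absolute value, so Lemma 6.1 applies with $S:=(\mu N)^3$. Impose the equations (6.1). Each of them says that an entry of $z^1$ is $\sigma_l$ times an entry of $z^\mu$. By successive doublings and partial sums, it can be replaced by $O(\log S)$ short equations and auxiliary variables, with $O(1)$ occurrences per variable.

Since $\log N=O(\nu)$ and $\mu\ge\nu^2$, we have $\log S=O(\mu/\nu)$. The number of added equations and variables is therefore
$$O\big(\mu(N-\rho)+q\log S\big)=O(\eta\mu N),$$
and (i) holds.

System (6.1) has fewer equations than unknowns, which gives (ii). For (iii), note that $z^1\ne0$ implies $\zeta\ne0$. Lemma 6.1 then gives
$$\|z^\mu\|_\infty\ge\Delta^\mu(4S^2)^{-q}\ge L^{(1/2-O(\eta))\mu N}.\qquad\square$$

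## 7 The network

We realize the system of Proposition 6.2 on a face of $\mathcal D$. The equalities between lengths used below are a dual counterpart of Itai's homologous arcs [11].

**Proposition 7.1** *For every integer $\mu\ge\nu^2$, there is an acyclic network with at most $(1+O(\eta))\mu N$ arcs, at most $2\nu^3L$ commodities, and height at least $L^{(1/2-O(\eta))\mu N}$.*

*Proof* We construct the network together with a vector $u^0\ge0$ of base lengths. A variable vector of lengths is denoted by $u$.

STEP 1 (*Variables*). Take disjoint copies $\Gamma_0,\dots,\Gamma_\mu$ of $\Gamma$, with their base lengths. Represent $z^i$ by the restriction of $u$ to $\Gamma_i$ minus its restriction to $\Gamma_{i-1}$. For each auxiliary variable, add two isolated arcs of base length 1, and represent the variable by the difference of their $u$-lengths.

Equations (6.3) now say that the $\mu+1$ copies of each route have equal $u$-lengths. We call this set of copies a *bunch*. These bunches inherit the classes of Proposition 5.1(i).

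STEP 2 (*Short equations*). A short equation takes the form
$$u(a_1)+\dots+u(a_h)=u(b_1)+\dots+u(b_h),\qquad h\le3,$$
where the arcs $a_l$ and $b_l$ have the same base length. Add two isolated directed paths $a'_1\cdots a'_h$ and $b'_1\cdots b'_h$. Give each primed arc the base length of its original. Declare each of the $2h+1$ pairs
$$\{a_l,a'_l\},\qquad\{b_l,b'_l\},\qquad\{a'_1\cdots a'_h,\ b'_1\cdots b'_h\}$$
to be a *short bunch*. Equality of $u$-lengths within these bunches expresses exactly the short equation.

Call the graph built so far the *inner graph*. The two paths of a short bunch lie in different components of it. Each is the only path between its ends, and their common base length is at most $3.3$.

Two distinct short bunches *conflict* if a path with at most three arcs, possibly none, leads from an initial node of one to a final node of the other. Degrees in the inner graph are $O(\nu)$. By Proposition 6.2(i), each node is an end of $O(\nu)$ short bunches. Each short bunch therefore has $O(\nu^4)$ conflicts. Greedy colouring splits the short bunches into $O(\nu^4)$ classes without conflicts.

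STEP 3 (*Commodities*). For each distinct set that occurs as the set of initial nodes of a bunch, create one *entry node*, with arcs of base length zero to the nodes of that set. Likewise, for each distinct set of final nodes, create one *exit node*, with arcs of base length zero from that set. Distinct bunches of one class have distinct entry nodes and distinct exit nodes.

For each class, create a commodity with a new source and a new sink. For each bunch of the class, add a *source arc* from the source to its entry node and a *sink arc* from its exit node to the sink. Their respective base lengths are:

- $1$ and $4-\alpha$, for a short bunch whose paths have base length $\alpha$;
- $\bar\psi+\psi_a(v)$ and $\bar\psi-\psi_a(v')$, for the copies of a route of direction $a$ from $v$ to $v'$, where $\bar\psi$ exceeds all absolute values of the potentials.

The network is acyclic. Every source-to-sink path enters the inner graph once and leaves it once.

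We claim that the $u^0$-shortest paths of a commodity are exactly the paths of its bunches, extended through their own source and sink arcs. In a class of short bunches these extensions have length 5. Any other path joins two different bunches, so it has at least four inner arcs and length greater than 5.

In a class of routes, (4.1) shows that every source-to-sink path has length at least $2\bar\psi$. Equality holds exactly when the inner part follows direction $a$. Such a path stays on one line in one copy of $\Gamma$, and that line carries only one route of the class. This proves the claim.

STEP 4 (*An extreme price*). Let $\mathcal D^0$ be the face of $\mathcal D$ on which all constraints active at $(u^0,\operatorname{dist}(u^0))$ hold with equality. On this face, arcs of base length zero have $u$-length zero, and all paths of a bunch have equal $u$-lengths. So every point of $\mathcal D^0$ represents a solution of the system of Proposition 6.2.

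Conversely, take a solution with $z^1\ne0$ and define a vector $w$ as follows. It is zero on $\Gamma_0$ and equals $z^1+\dots+z^i$ on $\Gamma_i$. On the two arcs representing an auxiliary variable, it takes the value of that variable and zero. On a primed arc it copies the original. The paths of each bunch then have a common $w$-length. Put its negative on the source arc of the bunch, and put zero on all remaining arcs.

Every $u^0$-shortest source-to-sink path has $w$-length zero, and $w$ vanishes wherever $u^0$ does. Hence $(u^0+\varepsilon w,\operatorname{dist}(u^0))\in\mathcal D^0$ for small $\varepsilon>0$. This shows that $z^1$ does not vanish identically on $\mathcal D^0$.

Since $\mathcal D^0$ is generated by extreme rays of $\mathcal D$, some extreme price $u$ represents an integer solution with $z^1\ne0$. Each entry of $z^\mu$ is a difference of two nonnegative entries of $u$. Thus $H\ge\|z^\mu\|_\infty$, and Proposition 6.2(iii) gives the required height.

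STEP 5 (*Counting*). The copies of $\Gamma$ have $(\mu+1)N$ arcs. For a bunch of routes, the set of initial nodes consists of all copies of one node of $\Gamma$, and so does the set of final nodes. Since $\Gamma$ has $O(N/\nu)$ nodes, the corresponding entry and exit nodes need $O(\mu N/\nu)$ arcs of length zero. The source and sink arcs of these bunches number $2\rho\le2N$.

Everything else costs $O(1)$ arcs per short equation or auxiliary variable. The total is at most $(1+O(\eta))\mu N$. There are at most $\nu^3L+O(\nu^4)\le2\nu^3L$ commodities. □

**Theorem 7.2** *For suitable absolute constants $C$ and $K_0$, whenever $\bar K=\min\{K,n^{1/3}\}\ge K_0$ there is an acyclic network with at most $n$ arcs, at most $\bar K$ commodities, and height $H\ge\Lambda(n,K)+1\ge2$.*

*Proof* Let $\nu$ be the largest integer with $\nu^42^\nu\le\bar K$. Then
$$2\nu^3L\le\bar K,\qquad\log L\ge(1-O(\eta))\log\bar K,\qquad\eta=O\big((\log\bar K)^{-1/3}\big).$$
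Also $N\le2\nu^8L^3$ and $n\ge\nu^{12}L^3$, so $n/N\ge\nu^4/2$.

Write the arc bound of Proposition 7.1 as $(1+C_1\eta)\mu N$, and take $\mu:=\lfloor n/((1+C_1\eta)N)\rfloor$. Then $\mu\ge\nu^2$ and $\mu N\ge(1-O(\eta))n$. The resulting network has at most $n$ arcs and height at least $\bar K^{(1/2-O(\eta))n}$. It suffices to choose $C$, and then $K_0$, large enough. □

Theorem 1.1(ii) now follows from Proposition 2.2(i), because $n+2\bar K\le3n$.

*Remark 7.3* (Linear multicommodity flows) Parts (ii) and (iii) of Proposition 2.2 apply to the same networks, again with data at most $3n$. They give an infeasible instance of (1.1) for which every integer certificate $u\ge0$, $u\ne0$, $c^\top u\le\Pi(u)$ has an entry above $\Lambda(n,K)$. They also give a linear minimum-cost multicommodity flow problem, with a single unit cost, whose optimal value has denominator above $\Lambda(n,K)$.

## 8 Emergency stop and ascent steps

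On a feasible instance, with stopping tolerance zero, the dual values at the stability centers of `Ncp` increase to $\bar f$ [12, Sects. 7 and 8]. An emergency threshold below $\Lambda(n,K)$ therefore rejects the feasible instance of Theorem 1.1(ii). By weak duality, the threshold in Theorem 1.1(i) is never exceeded on a feasible instance with integer data.

To see the effect on the iterates, set
$$\Theta_0(u):=\sum_{j=1}^n\sqrt{c_ju_j}.$$
Feasibility gives $\Pi(u)\le c^\top u$, so (1.2) yields

$$\theta(u)\le2\Theta_0(u)\qquad\text{for }u\in U.\tag{8.1}$$

In particular, the dual solution of our example has an entry at least $\Lambda(n,K)^2/(12n^3)$. This limits any quantitative version of the sup-compactness result [12, Lemma 7.3].

We need the following facts about `Ncp`. At a stability center $\hat u\in U$, its quadratic program returns a direction $\hat h$, a predicted increase $\delta$, and the total flow $\hat x$ of a routing. Put $w_j:=\sqrt{c_j\hat u_j}\ge1$ and $r_j:=\hat h_j/\hat u_j$. Substituting the derivatives of (1.2) in [12, Propositions 5.1 and 5.3] gives

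$$\delta\ge\frac14\sum_jw_jr_j^2,\qquad c_j-\hat x_j\ge\frac{c_j}{w_j}\Big(1-\frac{r_j}2\Big).\tag{8.2}$$

The algorithm stops when $\delta\le\underline\delta$. Its center changes only in an *ascent step*, which moves it to a point $u^+=\hat u+t\hat h\in U$ with $0<t\le1$ and

$$\theta(u^+)\ge\theta(\hat u)+\kappa t\delta.\tag{8.3}$$

Here $\kappa\in(0,1)$ is a fixed parameter.

**Theorem 8.1** *Run `Ncp` on a feasible instance, with $\underline\delta\le1/4$, from a point $u^1\in U$ with $\theta(u^1)\ge0$. It cannot stop before making*
$$\frac{\log\big(\bar f/(2\Theta_0(u^1))\big)}{\log(2+2/\kappa)}$$
*ascent steps.*

*Proof* Consider an ascent step, and write $T:=\Theta_0(\hat u)$ and $T^+:=\Theta_0(u^+)$. Concavity of the square root, the Cauchy–Schwarz inequality and (8.2) give
$$T^+\le T+\frac t2\sum_jw_jr_j\le T+t\sqrt{T\delta}\le T+\sqrt{T\,t\delta}.$$
Since $\theta(\hat u)\ge0$, (8.3) and (8.1) imply $\kappa t\delta\le2T^+$. Hence
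$$T^+\le T+\sqrt{2TT^+/\kappa}\le T+T/\kappa+T^+/2.$$
An ascent step thus multiplies $\Theta_0$ by at most $2+2/\kappa$.

At termination $\delta\le1/4$, so (8.2) gives $|r_j|\le1$ and then $c_j-\hat x_j\ge c_j/(2w_j)$. The routing $\hat x$ is feasible and has delay at most $2\sum_jw_j$. Therefore $\Theta_0(\hat u)\ge\bar f/2$ at termination. □

The zero-flow prices $u^1_j=1/c_j$ have $\theta(u^1)\ge0$, and $\Theta_0(u^1)$ is the number of arcs. Theorem 1.1(ii) now has the following consequence.

**Corollary 8.2** *Fix $\kappa\in(0,1)$ and let $\bar K=\min\{K,n^{1/3}\}\to\infty$. There are feasible instances with at most $n$ arcs, at most $K$ commodities and integer data at most $3n$, on which `Ncp`, started from the zero-flow prices with $\underline\delta\le1/4$, cannot stop before making*
$$\Big(\frac12-o(1)\Big)\frac{n\log\bar K}{\log(2+2/\kappa)}$$
*ascent steps.*

The proof does not depend on the content of the bundle or on the backtracking rule. The bound holds even if every path is stored from the start.

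## 9 Conclusion

With small integer data, the largest finite delay grows like $K^{(1/2+o(1))n}$ when $K\to\infty$ and $K\le n^{1/3}$. This determines, to first order in the exponent, the smallest safe emergency threshold depending only on $n$ and $K$. Our examples use probabilistic choices and are very large, so they do not conflict with the good behaviour reported in [12] on actual networks.

For unrestricted $K$, we have determined the order $n\log n$ of the logarithm but not its constant. The largest delay lies between $n^{(1/6-o(1))n}$ and $n^{(1/4+o(1))n}$, and closing this gap remains open.
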